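# A SHORT PROOF OF CONVERGENCE OF A DEEP LEARNING ALGORITHM FOR POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després proved that a layer by layer training algorithm, based on a functional equation with polynomial solutions, converges geometrically in the $L^\infty$ norm. His rate is the minimum of two contraction constants, which are obtained by two separate arguments. We derive the theorem from one identity involving piecewise affine cut-off functions. The identity yields a single constant, which exceeds neither of the two. For the basis functions of Després, it is the exact norm of the underlying operator modulo piecewise affine functions.

*2020 Mathematics Subject Classification.* 65Q20, 41A25, 68T07.

*Keywords.* Deep Learning, polynomials, functional equation, contraction constant.

## 1. Introduction

Deep ReLU networks approximate $x\mapsto x^2$ with an error which decays exponentially with the depth, and this fact underlies the approximation theorem of Yarotsky [5]. Després and Ancellin [4] obtained a similar mechanism for all real univariate polynomials, by means of a contractive functional equation. Després [3] then turned the equation into a training algorithm, in which each new layer solves a convex problem. His main result [3, Theorem 4.1] is that the iterates $f_k$ approach the target $H$ with the bound

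$$\|f_k-H\|_{L^\infty}\le \min(K,\widetilde K)^k\,\|H\|_{L^\infty},$$

where the constants $K$ and $\widetilde K$ are recalled in Section 2.

The only earlier proof known to us is that of [3]. There the bound with $K$ comes from the triangle inequality, and the work lies in the bound with $\widetilde K$ [3, Lemma 3.1]. The error is split into a local part and a step function. The step function is approximated by averaging its values at the nodes, and its jumps are estimated through cancellations between double sums.

This Note gives a proof with the following features.

- It rests on one identity, formula (4.3), whose ingredient is that an affine function times a constant is affine. No step function, averaging or jump estimate is needed.
- It treats $K$ and $\widetilde K$ at once, through a constant $\kappa\le\min(K,\widetilde K)$.
- It applies to every admissible family of basis functions.

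Several ideas come from earlier work. We keep from [3] the comparison of the minimizer with a competitor built from the functional equation. The role of pairs of neighbouring cells was noticed on an example in [3, Remark 5.1]. Cut-off functions are a standard localization tool in finite element analysis. That locality turns a sum of coefficients into a maximum is classical in fractal interpolation, see [1] and [2, Section 2.1]. No result of these references is assumed in the proofs below.

Section 2 sets up the notation. The cut-off functions are introduced in Section 3 and the theorem is proved in Section 4. The last two Sections are complements: Section 5 establishes the optimality of $\kappa$, and Section 6 compares the constants on an example.

## 2. The functional equation

The setting is that of [3, 4]. Let $I=[0,1]$ and let $\|\cdot\|$ be the maximum norm on $C^0(I)$. Given $m\ge1$, the *nodes* are $x_j=j/m$ for $0\le j\le m$, and the *cells* are $I_j=[x_{j-1},x_j]$ for $1\le j\le m$. Put

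$$V_h=\{u\in C^0(I):\ u \text{ is affine on every cell}\},$$

$$E_h=\{u\in V_h:\ u(I)\subset I,\ u \text{ is constant on all cells but exactly one}\}.$$

The exceptional cell is called *the cell of* $u$. Fix basis functions $e_1,\dots,e_r\in E_h$. The functional equation for $H$ reads

$$H=e_0+\sum_{i=1}^r\beta_i\,H\circ e_i,\qquad e_0\in V_h,\quad \beta\in\mathbb R^r. \tag{2.1}$$

Let $B_j$ be the sum of the $|\beta_i|$ over those $i$ for which the cell of $e_i$ is $I_j$, and set $B_0=B_{m+1}=0$. The two constants of [3] are

$$K=\sum_{j=1}^m B_j,\qquad \widetilde K=2\max_{1\le j\le m}B_j. \tag{2.2}$$

The hypotheses of [3, Theorem 4.1] are that the polynomial $H$ satisfies (2.1) and that $K<1$.

The rest of this Section recalls why these hypotheses can be met, and it plays no part in the proof of convergence. For $n\ge2$, put $\delta=1/(2n-2)$, $s=nm\delta$ and $a_l=(l-1)\delta$. The basis functions selected in [3] are

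$$e_{j,l}(x)=a_l+s\min\bigl(\max(x-x_{j-1},0),\,1/m\bigr),\qquad 1\le j\le m,\quad 1\le l\le n-1. \tag{2.3}$$

The function $e_{j,l}$ increases on $I_j$ from $(l-1)\delta\ge0$ to $(n+l-1)\delta\le1$, and it belongs to $E_h$.

**Proposition 2.1** ([4], [3, Theorem 2.1]). *A polynomial $H$ of degree $n\ge2$ satisfies an equation (2.1) with the family (2.3) and with $B_j\le C/m^2$, where $C$ depends only on $H$. In particular $K<1$ for $m>C$.*

*Proof.* As in [3], we match second derivatives in each cell. Let $p=H''$. Its forward differences of step $\delta$ and of orders $0,\dots,n-2$ have degrees $n-2,\dots,0$, and they are linear combinations of the $n-1$ translates $p(\cdot+a_l)$. These translates are therefore a basis of the polynomials of degree at most $n-2$. Hence

$$p(a+bt)=\sum_{l=1}^{n-1}c_l(a,b)\,p(t+a_l),$$

where the $c_l$ are polynomials in $(a,b)$ which do not depend on $m$.

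Set $\beta_{j,l}=s^{-2}c_l(x_{j-1},1/s)$. The choice $a=x_{j-1}$, $b=1/s$, $t=s(x-x_{j-1})$ gives $H''=\sum_l\beta_{j,l}(H\circ e_{j,l})''$ inside $I_j$. The other basis functions are constant on $I_j$. So the continuous function $e_0=H-\sum_{j,l}\beta_{j,l}H\circ e_{j,l}$ lies in $V_h$. Finally $s\ge m/2$ and the $c_l$ are bounded on $[0,1]\times[0,2]$, whence $B_j\le C/m^2$. □

## 3. A single contraction constant

We return to arbitrary $e_1,\dots,e_r\in E_h$. Let $\chi_i\in V_h$ be equal to $1$ at the two endpoints of the cell of $e_i$, and to $0$ at all other nodes. Then $\chi_i\ge0$, and the function $\sum_i|\beta_i|\chi_i\in V_h$ takes the value $B_j+B_{j+1}$ at the node $x_j$. Its maximum is attained at a node, so

$$\kappa:=\Bigl\|\sum_{i=1}^r|\beta_i|\,\chi_i\Bigr\|=\max_{0\le j\le m}(B_j+B_{j+1})\le\min(K,\widetilde K). \tag{3.1}$$

**Lemma 3.1.** *For every $G\in C^0(I)$ and $1\le i\le r$, the product $(1-\chi_i)\,(G\circ e_i)$ belongs to $V_h$.*

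*Proof.* The product is continuous. On the cell of $e_i$ the first factor vanishes. On any other cell the first factor is affine and the second is constant. □

## 4. The Deep Learning algorithm and its convergence

For $d\in V_h$, $\alpha\in\mathbb R^r$ and $f\in C^0(I)$, write

$$g(d,\alpha,f)=d+\sum_{i=1}^r\alpha_i\,f\circ e_i .$$

The algorithm of [3] is as follows.

- **Initialization.** Take
$$f_0=0. \tag{4.1}$$
- **Iteration.** Take $f_{k+1}=g(d^k,\alpha^k,f_k)$, with any choice of
$$(d^k,\alpha^k)\in\operatorname*{arg\,min}_{(d,\alpha)\in V_h\times\mathbb R^r}\|g(d,\alpha,f_k)-H\|. \tag{4.2}$$

Thus $f_{k+1}$ is a point nearest to $H$ in a finite dimensional subspace of $C^0(I)$. Such a point exists because closed bounded subsets of the subspace are compact.

**Theorem 4.1.** *Let $H\in C^0(I)$ satisfy (2.1). Every sequence produced by (4.1)–(4.2) obeys*

$$\|f_k-H\|\le\kappa^k\,\|H\|\le\min(K,\widetilde K)^k\,\|H\|,\qquad k\ge0 .$$

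*In particular $f_k\to H$ uniformly if $K<1$, and more generally if $\kappa<1$.*

*Proof.* Let $G=f_k-H$. By Lemma 3.1, the function $d=e_0-\sum_i\beta_i(1-\chi_i)(G\circ e_i)$ lies in $V_h$. Subtracting (2.1) from $g(d,\beta,f_k)$ gives

$$g(d,\beta,f_k)-H=d-e_0+\sum_{i=1}^r\beta_i\,G\circ e_i=\sum_{i=1}^r\beta_i\,\chi_i\,(G\circ e_i). \tag{4.3}$$

At every point the last sum is at most $\|G\|\sum_i|\beta_i|\chi_i\le\kappa\|G\|$ in absolute value. Since $(d,\beta)$ is a competitor in (4.2), we get $\|f_{k+1}-H\|\le\kappa\|f_k-H\|$. Induction from $f_0=0$ and (3.1) finish the proof. □

## 5. Optimality of $\kappa$

The question of an optimal contraction constant in the maximum norm is raised in [3, Section 6.5.2]. The next result answers it for the operator

$$\mathcal HG=\sum_{i=1}^r\beta_i\,G\circ e_i,$$

in the sense that $\kappa$ is the best constant in the inequality of [3, Lemma 3.1].

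**Proposition 5.1.** *Take the family (2.3) with $m\ge2$, and arbitrary real coefficients $\beta_i$. Then*

$$\sup_{G\in C^0(I),\ \|G\|\le1}\ \inf_{v\in V_h}\|\mathcal HG-v\|=\kappa .$$

*Proof.* The choice $v=\sum_i\beta_i(1-\chi_i)(G\circ e_i)$ shows that the left hand side is at most $\kappa$. For the converse, we make $\mathcal HG$ rise by $2\kappa$ over a very short interval.

• Since $m\ge2$, one has $\kappa=B_j+B_{j+1}$ for some $1\le j\le m-1$. Let $S$ be the set of indices $i$ such that the cell of $e_i$ is $I_j$ or $I_{j+1}$. The values $e_i(x_j)$, $i\in S$, are $n\delta,\dots,(2n-2)\delta$ for the first cell and $0,\dots,(n-2)\delta$ for the second. They are pairwise distinct.

• Put $x^\pm=x_j\pm\varepsilon$ with $0<\varepsilon<1/m$. For $i\in S$ one has $e_i(x^-)<e_i(x^+)$, and both numbers tend to $e_i(x_j)$ as $\varepsilon\to0$. So for small $\varepsilon$ all the points $e_i(x^\pm)$, $i\in S$, are distinct. Piecewise affine interpolation provides $G\in C^0(I)$ with $\|G\|\le1$ and $G(e_i(x^\pm))=\pm\operatorname{sign}\beta_i$ for $i\in S$. The remaining basis functions are constant on $I_j\cup I_{j+1}$, hence

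$$\mathcal HG(x^+)-\mathcal HG(x^-)=2\sum_{i\in S}|\beta_i|=2\kappa .$$

• Let $v\in V_h$ be nearest to $\mathcal HG$. Then $\|v\|\le2\|\mathcal HG\|\le2K$, so the slopes of $v$ are at most $4Km$ in absolute value. It follows that

$$2\kappa\le2\|\mathcal HG-v\|+|v(x^+)-v(x^-)|\le2\|\mathcal HG-v\|+8Km\varepsilon .$$

The supremum is thus at least $\kappa-4Km\varepsilon$ for all small $\varepsilon>0$. □

## 6. Example and discussion

### 6.1. A Tchebycheff polynomial

Consider the example of [3, Section 5], namely $H(x)=32x^3-48x^2+18x-1$ with the family (2.3) and $m=n=3$. Here $H''(x)=192(x-\frac12)$, $s=\frac94$, $a_1=0$ and $a_2=\frac14$. Matching second derivatives in $I_j$ gives

$$\beta_{j,1}+\beta_{j,2}=s^{-3},\qquad 2\beta_{j,1}+\beta_{j,2}=(2-4x_{j-1})\,s^{-2}.$$

For $j=1,2,3$, the pairs $729\,(\beta_{j,1},\beta_{j,2})$ are therefore $(224,-160)$, $(32,32)$ and $(-160,224)$. Consequently

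$$K=\frac{832}{729}>1,\qquad \widetilde K=\frac{768}{729}>1,\qquad \kappa=\frac{448}{729}=0.6145\ldots$$

Neither $K$ nor $\widetilde K$ gives convergence. In [3, Remark 5.1] this case is handled by a separate refinement of the proof, which yields the constant $608/729=0.8340\ldots$ Theorem 4.1 covers it directly, with a better rate.

### 6.2. Discussion

Proposition 5.1 concerns one step, with the coefficients $\beta$ frozen and an arbitrary error $G$. The algorithm also optimizes the coefficients, and its errors $f_k-H$ are special functions. It may therefore converge faster than $\kappa^k$, as the experiments of [3, Section 6] suggest. Its exact asymptotic rate for a given polynomial is not determined here.
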